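# Optimal Strongly Proper Losses for Discrete Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box proper loss evaluates a generative model using $n$ draws from the model and $m$ draws from a target distribution, and its expectation is minimized when the two distributions agree. We ask how strong this incentive can be when the loss is bounded. For every $n\ge2$, $m\ge1$ and domain size $d$, we determine the best strong properness constant in the $\ell_1$ norm up to universal factors. The answer combines the rate for two-sample testing with a second term that has no counterpart in testing. With one target observation it is $1/(\log d+d/n)$. On large domains, further target observations improve it by a factor of order $\log m$, and no more, until $m$ reaches about $\sqrt n\log n$. Our losses are exactly proper, and the matching impossibility result covers all bounded proper losses.

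## 1 Introduction

Often a generative model can be sampled but its probabilities cannot be computed. Kimpara, Frongillo and Waggoner [1] showed that such a model can still be evaluated by a proper loss. Two draws from the model $p$ and one from the target $q$ suffice to make $p=q$ the unique minimizer of expected loss, on any finite domain.

Uniqueness says nothing about how much a wrong model loses. On $d$ outcomes, the squared loss may charge only $O(1/d)$ extra to a model whose support is disjoint from the target's. Rescaling inflates the range of the loss by the same factor, and averaging over more draws leaves its expectation unchanged. So what do additional draws buy? We look for the largest $\kappa$ such that some loss with values in $[0,1]$ charges every model at least $\kappa\|p-q\|_1^2$ more than it charges the target.

**Our results.** Let $a=\min\{n,m\}$, and set

$$T=\min\{a^2,\ a\sqrt{n+m}\},\qquad S=n\log(2a).$$

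We prove that the optimal constant satisfies

$$\frac1{\kappa(n,m,d)}\asymp\log\Big(2+\frac dT\Big)+\frac d{T+S}.$$

Here $T$ is, up to constants, the largest domain size on which the samples suffice to test whether $p=q$ or the two are far apart. A domain-independent incentive therefore costs exactly as much as such a test.

Below that threshold, losses can do much better than tests. One observation and $d/\log d$ model draws already give $\kappa\asymp1/\log d$, which a closed form for $p$ would not improve. With $d^{1/4}$ observations, the same guarantee takes only $d/\log^2d$ model draws.

### 1.1 Related Work

The setting is that of [1], which characterizes the divergences implementable from samples but does not optimize among them. Precursors include fair scores for ensembles [2] and multi-observation losses [3]. Strong properness in $\ell_1$ is taken from Haghtalab, Musco and Waggoner [4], who assume access to the model's probabilities. Bounded scoring rules are optimized for other objectives in [5, 6], and [7] studies when two models can be ranked from data.

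One endpoint of our formula is known. For a closed-form model and $m=1$, the $\log d$ barrier is the fact that a function on the simplex that is $1$-strongly convex in $\ell_1$ has range $\Omega(\log d)$; see [8]. We know of no earlier determination of the constant under sample access.

The threshold $T\asymp d$ comes from closeness testing [9, 10], including the case of unequal sample sizes [11, 12]. We borrow the splitting of outcomes from [12], and Poisson fingerprints and masking by heavy outcomes from [9, 13]. Testing results do not settle our question in either direction. A tester need not be proper near $p=q$, and a proper loss can penalize a model that no test detects.

Polynomial approximation and moment matching give a logarithmic gain in entropy estimation [14, 15, 16], and we use both ideas. Here the logarithm is that of the *smaller* sample size, although it multiplies the number of model draws. We also cannot tolerate any bias that moves the minimizer.

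## 2 Background

The domain $\mathcal X$ has $d\ge2$ outcomes, and $p,q\in\Delta_{\mathcal X}$ are the model and the target. Throughout, $n\ge2$, $m\ge1$, and

$$N=n+m,\qquad v=q-p,\qquad r=(p+q)/2.$$

We write $H\sim p^k$ for the histogram of $k$ i.i.d. draws from $p$, and $\delta_x$ for a unit mass at $x$. Logarithms are natural unless marked. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c,C$ denote positive universal constants.

**Definition 2.1 ([1]).** A *black-box (BB) loss* is a real function $L(h^p,h^q)$ of histograms of sizes $n$ and $m$. Its expectation under independent $H^p\sim p^n$ and $H^q\sim q^m$ is $\bar L(p,q)$. It is *proper* if its *gap*

$$\Gamma_L(p,q)=\bar L(p,q)-\bar L(q,q)$$

is always nonnegative.

Our constructions use randomness and the order of the draws. Conditioning on the histograms removes both, preserves $\bar L$, and does not enlarge the range. Losses that are added together may share draws. We call a loss *bounded* if its absolute value is at most a universal constant.

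We also recall the classical recipe for proper losses [17]. For a smooth $G$, the expected loss $-G(p)-\partial_vG(p)$ has as its gap the Bregman divergence

$$D_G(q,p)=G(q)-G(p)-\partial_vG(p).$$

## 3 Strong Black Box Properness

### 3.1 Basic definitions

**Definition 3.1.** A BB loss is *$\kappa$-strongly proper* if $\Gamma_L(p,q)\ge\kappa\|p-q\|_1^2$ for all $p,q$. Let $\kappa(n,m,d)$ be the supremum of such $\kappa$ over losses with values in $[0,1]$.

### 3.2 A first example: squared loss

**Claim 1.** $\kappa(n,m,d)\ge1/(3d)$.

*Proof.* Take draws $X_1,X_2$ from $p$ and $Y$ from $q$. The Brier loss $\mathbf 1[X_1=X_2]-2\cdot\mathbf 1[X_1=Y]$ lies in $[-2,1]$ and has gap $\|v\|_2^2\ge\|v\|_1^2/d$. ∎

### 3.3 Characterization of the optimal constant

**Theorem 1.** For all $n\ge2$, $m\ge1$ and $d\ge2$,

$$\kappa(n,m,d)\asymp\Big(\log\Big(2+\frac dT\Big)+\frac d{T+S}\Big)^{-1}.$$

Section 4 constructs the losses, and Section 5 shows that they cannot be improved.

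### 3.4 Consequences and connections to proper scoring rules

The first three corollaries follow by substitution. We begin with domains much larger than the samples.

**Corollary 1.** If $d\ge N^2$, there are four regimes.

| Target observations | Order of $\kappa(n,m,d)$ |
|---|---|
| $1\le m\le\sqrt n\log n$ | $n\log(2m)/d$ |
| $\sqrt n\log n\le m\le n$ | $m\sqrt n/d$ |
| $n\le m\le n^2$ | $n\sqrt m/d$ |
| $m\ge n^2$ | $n^2/d$ |

**Corollary 2.** We have $\kappa(n,m,d)\gtrsim1$ if and only if $a\gtrsim\max\{\sqrt d,\ d/\sqrt N\}$. Also, $\kappa(n,n,d)\asymp\min\{1,n^{3/2}/d\}$.

**Corollary 3.** We have $\kappa(n,1,d)\asymp1/(\log d+d/n)$. If $m=\lceil d^\epsilon\rceil$ with $0<\epsilon<1/2$ fixed, then $\Theta_\epsilon(d/\log^2d)$ model draws are necessary and sufficient to reach order $1/\log d$.

As in [1], let a sample size of $\infty$ mean access in closed form. Thus $n=\infty$ gives multi-observation scoring rules, and $m=\infty$ gives report-black-box losses.

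**Corollary 4.** We have $\kappa(\infty,m,d)\asymp1/\log(2+d/m^2)$ and $\kappa(n,\infty,d)\asymp\min\{1,n^2/d\}$.

The proof is in Appendix B.

## 4 Constructing Optimal Losses

We handle outcomes of probability above $1/T$ by a vote, and rarer outcomes by Bregman losses.

Both constructions use *signed draws*. Toss a fair sign, then take a fresh draw from $q$ if it is $+1$ and from $p$ otherwise. The outcome has law $r$. Given that the outcome is $x$, the sign has mean $\theta_x=v_x/(2r_x)$. Outcomes with $r_x=0$ are ignored.

### 4.1 Common outcomes

Two signed draws of the same outcome $x$ have a sign product with mean $\theta_x^2\ge0$. A majority vote among disjoint pairs is therefore exactly proper.

**Lemma 1.** There is a bounded loss $L^{\rm vote}$ with gap

$$\Gamma\gtrsim\sum_x\frac{v_x^2}{r_x+1/T}+\min\{1,\sqrt a\,\|v\|_2^2\}.$$

*Proof.* For $a<4$, use the Brier loss. Otherwise let $k=\lfloor a/2\rfloor$, and let $b$ be an integer with $k\le b\le\min\{k^2,\max(n,m)/2\}$.

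Draw a histogram $H$ of size $b$ from the source with the larger budget, and split each outcome $x$ into $1+H_x$ cells. Take $k$ signed draws and send each to a uniformly random cell of its outcome. In each cell, form as many disjoint pairs as possible without looking at the signs. Each pair votes the product of its signs. The loss is the sign of the total vote, with $\operatorname{sgn}0=0$. Its expectation is zero when $p=q$, so its gap equals its expectation.

Given the cells of all draws, the votes are independent with means $\theta_x^2$. Let $V$ be the sum of these means, and let $U$ be the number of votes with $|\theta_x|<1/2$. There are at most $U+4V$ votes. By Fact A.1, the conditional expected loss is $\gtrsim V/(1+V+\sqrt U)$.

Now condition only on $H$, and put $\mu=\mathbb E V$ and $\nu=\mathbb E U$. Fact A.2 gives

$$\mu\asymp\sum_x\theta_x^2\min\Big\{kr_x,\frac{k^2r_x^2}{1+H_x}\Big\},\qquad \mathbb EV^2\le\mu^2+C\mu,\qquad\mathbb E[VU]\le\mu\nu+C\mu .$$

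By Cauchy–Schwarz, $\mathbb E[V\sqrt U]\le\sqrt{\mu\,\mathbb E[VU]}\le\mu\sqrt{\nu+C}$. For $\mu>0$, a second application gives

$$\mathbb E\frac V{1+V+\sqrt U}\ge\frac{\mu^2}{\mathbb E[V(1+V+\sqrt U)]}\gtrsim\frac\mu{1+\mu+\sqrt\nu}.\tag{1}$$

It remains to average over $H$. If $|\theta_x|<1/2$, then $p_x,q_x\ge r_x/2$, so $\mathbb E(1+H_x)^{-1}\le2/(br_x)$. Hence $\mathbb E\nu\lesssim k^2/b$, and $\nu\lesssim k^2/b$ with probability at least $3/4$.

Let $\mu_0=\sum_xk^2v_x^2/(1+br_x)$. Each $x$ has $\Pr[H_x>16br_x]\le1/8$. By Markov's inequality, with probability at least $3/4$ the outcomes with $H_x\le16br_x$ contribute at least half of $\mu_0$. On that event $\mu\gtrsim\mu_0$, because $b\ge k$.

Both events hold together with probability at least $1/2$. Since $k/\sqrt b\ge1$, (1) yields

$$\Gamma\gtrsim\min\Big\{1,\sum_x\frac{k\sqrt b\;v_x^2}{1+br_x}\Big\}.$$

For the largest allowed $b$ we have $b\le k\sqrt b\asymp T$. As $\sum_xv_x^2/r_x\le4$, this choice gives the first term of the lemma. The choice $b=k$ gives the second. Add the two losses. ∎

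### 4.2 Rare outcomes

We want a Bregman loss with large curvature near zero. The next lemma gains a factor $K$ in curvature, at the price of an estimator of size $9^K$.

**Lemma 2.** Let $\ell,K\ge1$ be integers and $M=\ell+2K-1$. There is $\phi:\{0,\dots,M\}\to[-9^K,9^K]$ such that $f(t)=\mathbb E\,\phi(\mathrm{Bin}(M,t))$ is nondecreasing on $[0,1]$, takes values in $[0,1]$, and has $f'(t)\ge\ell K/8$ for $t\le1/(2\ell K)$.

Simply truncating the resulting loss could move its minimizer. Extra target observations allow a substitute for truncation that is exact at $p=q$ and errs upward nearby.

**Lemma 3.** Let $B\ge1$, $u:\mathcal X\to[-B,B]$ and $\Delta=\sum_xu(x)v_x$. From at most $6B^2$ signed draws one can compute $W_u$ such that $|W_u|\le C$, $\mathbb EW_u\ge\min\{\Delta,2\}$, and $\mathbb EW_u=0$ when $p=q$.

Both lemmas are proved in Appendix B. Together they let $K$ grow like $\log a$, which explains the term $S$.

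**Lemma 4.** For each $s\in[1,S]$ there is a bounded loss $L_s$ with gap $\Gamma\gtrsim s\sum_{x:\,r_x\le1/s}v_x^2$.

*Proof.* If $s$ is at most a large constant, use the Brier loss. Otherwise $n$ is large as well. Set

$$\ell=\min\{\lfloor n/4\rfloor,\lfloor s/4\rfloor\},\qquad K=\min\big\{\max\{1,\lfloor\tfrac1{20}\log a\rfloor\},\ \lfloor s/(4\ell)\rfloor\big\},\qquad B=9^K.$$

Then $s\lesssim\ell K\le s/4$. Take $M,\phi,f$ from Lemma 2, and define

$$G(p)=\sum_x\int_0^{p_x}f(t)\,dt\in[0,1],\qquad\hat G(h)=\frac1{M+1}\sum_x\sum_{i<h_x}\phi(i).$$

Differentiating each binomial expectation shows that $\hat G$ is unbiased for $G$ on $M+1$ draws. If $r_x\le1/s$, then $p_x,q_x\le1/(2\ell K)$. Therefore

$$\frac{\ell K}{16}\sum_{x:\,r_x\le1/s}v_x^2\le D_G(q,p)\le2.$$

It suffices to find a bounded loss with gap at least $D_G$. Let $H\sim p^M$, $X\sim p$ and $Y\sim q$ be independent. If $K=1$, the loss $-\hat G(H+\delta_X)+\phi(H_X)-\phi(H_Y)$ is bounded and has gap exactly $D_G$.

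Suppose $K\ge2$. Then $a\ge e^{40}$, $B\le a^{1/8}$, and $n/4\le M+1\le n/2$. Let $F$ be $\hat G$ clipped to $[-2,2]$, and set

$$u_H(x)=-(M+1)\big(F(H+\delta_x)-F(H)\big)\in[-B,B],\qquad L_0=-F(H+\delta_X)+W_{u_H}.$$

Here $W_{u_H}$ uses at most $6B^2\le a/2$ fresh signed draws. So $L_0$ is a bounded loss within the budget.

Write $R=F-\hat G$, $\rho(z)=\mathbb E_{H'\sim z^{M+1}}R(H')$, and $\Delta_H=\sum_xu_H(x)v_x$. Since $\sum_xv_x=0$, we have $\mathbb E\Delta_H=-\partial_v(G+\rho)(p)$. Lemma 3 gives

$$\Gamma_{L_0}\ge D_G(q,p)+D_\rho(q,p)-\mathbb E(\Delta_H-2)_+.\tag{2}$$

We show that the last two terms are $O(B^2\|v\|_2^2)$.

Call a histogram $h$ of size $M-1$ or $M$ *bad* if $|\hat G(h)|>3/2$. Adding up to two draws changes $\hat G$ by at most $2B/(M+1)\le1/4$. So if $h$ is not bad, $R$ vanishes on $h$ and on its extensions up to size $M+1$. Under any distribution, $|\mathbb E\hat G(h)|\le5/4$. Fact A.4 then bounds the probability of a bad histogram by $\eta=2\exp(-M/(32B^2))\lesssim n^{-4}$.

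For fixed $h$, put all outcomes unseen in $h$ into one class, and each other outcome into its own class. Since $\sum_xv_x=0$, the vector of class sums of $v$ has $\ell_1$ norm at most $2\sqrt M\|v\|_2$. The value $R(h+\delta_x+\delta_y)\in[-B,B]$ depends only on the classes of $x$ and $y$, apart from a correction of size at most $2B$ when $x=y$ is unseen. Hence, for every distribution $z$,

$$|\partial_v^2\rho(z)|=M(M+1)\Big|\mathbb E_{h\sim z^{M-1}}\sum_{x,y}v_xv_yR(h+\delta_x+\delta_y)\Big|\lesssim M^3B\eta\|v\|_2^2 .$$

Thus $|D_\rho(q,p)|\lesssim\|v\|_2^2$.

Next, if $H$ is not bad, then $\Delta_H$ equals $\Delta'=-\sum_xv_x\phi(H_x)$. We have $\mathbb E\Delta'=-\sum_xv_xf(p_x)\le1$, so $(\Delta'-2)_+\le(\Delta'-\mathbb E\Delta')^2$. By Fact A.3, the latter has mean at most $2B^2\|v\|_2^2$. If $H$ is bad, then $(\Delta_H-2)_+\le\Delta_H^2\le4MB^2\|v\|_2^2$, because $u_H$ is constant on classes. This case has probability at most $\eta$.

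So (2) gives $\Gamma_{L_0}\ge D_G-CB^2\|v\|_2^2$. As $L_0$ and $D_G$ are bounded and $B^2\le\sqrt a$,

$$\Gamma_{L_0}\ge D_G-C\min\{1,\sqrt a\,\|v\|_2^2\}.$$

Adding a large constant multiple of $L^{\rm vote}$ removes the deficit. ∎

### 4.3 Combining the scales

*Proof of the lower bound on $\kappa$ in Theorem 1.* Let $S'=\min\{S,d\}$. If $S'<T$, then Lemma 1 and Cauchy–Schwarz give $1/\kappa\lesssim1+d/T\lesssim1+d/(T+S)$.

Otherwise let $J=\lfloor\log_2(S'/T)\rfloor$ and $s_j=2^jT$. Consider the bounded loss

$$L=L^{\rm vote}+\frac1{J+1}\sum_{j=0}^JL_{s_j}+L_{s_J}.$$

In the gap bounds of Lemmas 1 and 4, the total coefficient of $v_x^2$ is at least a constant times

- $1/r_x$, if $r_x>1/T$;
- $1/((J+1)r_x)$, if $1/s_J<r_x\le1/T$;
- $S'$, if $r_x\le1/s_J$.

By Cauchy–Schwarz,

$$\Gamma_L\gtrsim\sum_x\frac{v_x^2}{(J+1)r_x+1/S'}\ge\frac{\|v\|_1^2}{J+1+d/S'}.$$

Finally, $J\le\log_2(d/T)$ and $d/S'\le1+2d/(T+S)$. Rescale $L$ into $[0,1]$. ∎

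## 5 Impossibility via Poisson Sampling

We prove more than Theorem 1 requires: the bound holds even if only distant models must be penalized.

**Theorem 2.** Let $L$ be a proper BB loss with values in $[0,1]$. Suppose $\Gamma_L(p,q)\ge\gamma>0$ whenever $\|p-q\|_1\ge1/5$. Then

$$\gamma\lesssim\min\Big\{\frac1{\log(2+d/T)},\ \frac{T+S}d\Big\}.$$

Taking $\gamma=\kappa/25$ completes the proof of Theorem 1.

The idea for $m\le n$ is as follows. Merging the target's rare outcomes in pairs is hard to detect. A loss can penalize the unmerged model only if merging lowers the truthful loss $\bar L(q,q)$ by about $\gamma$. Boundedness limits how many times this can happen in a row.

Averaging $L$ over permutations of $\mathcal X$ preserves the hypotheses. So we assume $L$ depends only on the *fingerprint*, the multiset of nonzero pairs $(h^p_x,h^q_x)$. Set $L=0$ on fingerprints with more than $d$ outcomes. Since $\gamma\le1$, we also assume $d\ge C_0T$ for a large constant $C_0$.

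### 5.1 The Poisson experiment

Let $\alpha=n/N$ and $\beta=m/N$. Given weight vectors $w,w'$ with the same total $W$, outcome $x$ independently receives $\mathrm{Poi}(\alpha w_x)$ model draws and $\mathrm{Poi}(\beta w'_x)$ target draws. Let $k_1,k_2$ be the resulting sample sizes, and set

$$\tau(k_1,k_2)=\min\{1,(k_1-n)_+/n\}\,\mathbf 1[k_2\ge m].$$

Define $L^\circ\in[0,1]$ as $\tau$ times the average of $L$ over subsamples of sizes $n$ and $m$, and as zero when $\tau=0$. Given the sample sizes, the draws are i.i.d. Hence, if there are at most $d$ outcomes,

$$\mathbb E_{w,w'}L^\circ=\omega(W)\,\bar L(w/W,w'/W),\tag{3}$$

where $\omega(W)=\mathbb E\tau$. For $W\ge2N$ we have $\omega(W)\gtrsim1$.

We multiply finite signed measures on fingerprints by convolution under multiset union. This gives a commutative Banach algebra with norm $\|\cdot\|_1$, whose unit $1$ is the point mass at the empty fingerprint. For probability measures $Q,\mu,\mu'$, telescoping gives

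$$\|Q(\mu^D-\mu'^D)\|_1\le D\|Q(\mu-\mu')\|_1.\tag{4}$$

Let $\pi_{s,t}$ be the fingerprint law of one outcome with weights $(s,t)$, and let $\psi_{s,t}=\pi_{s,t}-1$. Abbreviate $\pi_s=\pi_{s,s}$ and $\psi_s=\psi_{s,s}$.

A *background* is a random set of outcomes whose weights form a Poisson process with finitely supported intensity $\Lambda$ on $(0,\infty)$. Each has the same weight in the model and the target. Its fingerprint law is

$$P_\Lambda=\exp\Big(\int\psi_z\,d\Lambda(z)\Big).$$

Write $P=P_{N\delta_1}$. The next lemma, proved in Appendix B, says that this background masks changes to rare outcomes.

**Lemma 5.** Let $0<\lambda\le1$. Then

1. $\|P\psi_{s,t}\|_1\lesssim\lambda/\sqrt N$ for $s,t\in[0,2\lambda]$;
2. $\|P^2(\pi_{\lambda,2\lambda}\pi_{\lambda,0}-\pi_\lambda^2)\|_1\lesssim\lambda^2(m\sqrt N+N)/N^2$.

### 5.2 Merging rare outcomes

Define

$$\Psi(\Lambda,D)=\int L^\circ\,d\big(P_\Lambda\,\pi_{2N/D}^{\,D}\big)\in[0,1].$$

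This is the truthful loss for a background together with $D$ equal outcomes of total weight $2N$. Call $\Lambda$ *admissible* if its total mass is at most $d/4$, $\int z\,d\Lambda\le4N$, and, in the case $a^2>N$, also $\Lambda\ge2N\delta_1$.

**Lemma 6.** Let $\Lambda$ be admissible and let $D$ be an integer in $[T,d/4]$. If $m\le n$, then

$$c\gamma\le\Psi(\Lambda,2D)-\Psi(\Lambda,D)+CT/D.$$

If $n\le m$, then $\gamma\lesssim T/D$.

*Proof.* Let $\lambda=N/D$. Form $w$ from the background and $D$ pairs of outcomes with weights $(\lambda,\lambda)$. Form $w'$ by changing each pair to $(2\lambda,0)$. The common total is $W\ge2N$, and $\|w/W-w'/W\|_1=2N/W$. By Markov's inequality, this distance is at least $1/5$ with probability at least $1/2$. By Chebyshev's inequality, the background has more than $d/2$ outcomes with probability at most $4/d\le1/4$.

Suppose $m\le n$. Averaging (3) over the background, and using properness when the distance is below $1/5$, gives

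$$\int L^\circ\,d\big(P_\Lambda(\pi_{\lambda,2\lambda}\pi_{\lambda,0})^D\big)-\Psi(\Lambda,D)\ge c\gamma-4/d.$$

It remains to show that the integral is within $O(T/D)$ of $\Psi(\Lambda,2D)$.

If $m^2>N$, then $T=m\sqrt N>N$, so $\lambda\le1$. Also $P^2$ is a factor of $P_\Lambda$. Now apply (4) and Lemma 5(2).

If $m^2\le N$, then $T=m^2$. Under both $\pi_{\lambda,2\lambda}\pi_{\lambda,0}$ and $\pi_\lambda^2$, the pair receives $\mathrm{Poi}(2\beta\lambda)$ target draws. The two fingerprint laws agree when it receives at most one. Their distance is therefore at most $4\beta^2\lambda^2=4m^2/D^2$, and (4) applies again.

If $n\le m$, take $w'$ as the model and $w$ as the target. The same estimates, with the sources exchanged, show that this experiment is within $O(T/D)$ of the truthful experiment $(w,w)$. Hence $c\gamma-4/d\lesssim T/D$. ∎

Take $\Lambda=2N\delta_1$ if $a^2>N$, and $\Lambda=0$ otherwise. This is admissible because $d\ge C_0T$. For $n\le m$, the choice $D=\lfloor d/4\rfloor$ gives $\gamma\lesssim T/d$, which proves Theorem 2 in that case. For $m\le n$, sum Lemma 6 over the powers of two $D\in[T,d/4]$. The $\Psi$ terms telescope and the errors form a geometric series, so

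$$\gamma\log(2+d/T)\lesssim1.$$

### 5.3 Undoing a merge

It remains to prove $\gamma\lesssim(T+S)/d$ for $m\le n$. We may assume $d\ge C_0(T+S)$, so in particular $d>N$.

We will change the background slightly so as to cancel the effect of a merge on the truthful loss. The same merge can then be repeated many times. The key fact is that exact properness limits how much the truthful loss depends on a single draw.

**Lemma 7.** For any background intensity $\Lambda$, we can write $\int L^\circ\,d(P_\Lambda\psi_z)=z\,g(z)$, where $|g^{(k)}(z)|\le3\beta\,2^k$ for all $z\ge0$ and $k\ge0$.

*Proof.* For a histogram of size $N$, let $\Phi$ be the average of $L$ over all ways to designate $m$ of its draws as target draws. For $h$ of size $N-1$, write

$$\Phi(h+\delta_x)=\alpha A(x,h)+\beta A'(x,h).$$

Here $A,A'\in[0,1]$ are the averages given that the added draw is a model draw or a target draw, respectively.

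For interior $q$, properness makes the derivative of $\bar L(\cdot,q)$ at $q$ vanish in the direction $\delta_x-\delta_y$. That is,

$$\mathbb E_{H\sim q^{N-1}}[A(x,H)-A(y,H)]=0.$$

The monomials of degree $N-1$ are linearly independent on the open simplex, so $A(x,h)=A(y,h)$ for every $h$. Thus changing one draw changes $\Phi$ by at most $\beta$. Since $d>N$ and $L$ ignores labels, this holds over any set of outcomes.

When $w=w'$, each draw in the pooled sample is independently a target draw with probability $\beta$. Given a pooled histogram $h$ of size $k$, the mean of $L^\circ$ is therefore

$$\Phi^\circ(h)=\bar\tau(k)\cdot(\text{average of }\Phi\text{ over size-}N\text{ subsamples of }h),$$

where $\bar\tau(k)=\mathbb E\,\tau(k-Z,Z)$ and $Z\sim\mathrm{Bin}(k,\beta)$. We have $\bar\tau(k)=0$ for $k\le N$, and $|\bar\tau(k+1)-\bar\tau(k)|\le\alpha/n+\beta\le2\beta$. Subsamples of $h$ and $h+\delta_x$ can be coupled to differ in at most one draw. Hence adding a draw changes $\Phi^\circ$ by at most $3\beta$.

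It follows that $\int L^\circ d(P_\Lambda\psi_z)=\sum_{j\ge1}b_je^{-z}z^j/j!$ with $|b_j|\le3\beta j$. So $g(z)=\sum_{j\ge0}\frac{b_{j+1}}{j+1}e^{-z}z^j/j!$. Each derivative replaces the coefficients by their forward differences, which at most doubles their maximum size. ∎

*End of the proof of Theorem 2.* Set

$$D=\lfloor d/16\rfloor,\quad\lambda=N/D\le1,\quad K=\lceil\log_2(2m)\rceil,\quad k=12K,\quad I=[\lambda,\lambda+K].$$

By Fact A.5, every polynomial $Q$ of degree at most $k$ satisfies $|Q(\lambda)-Q(2\lambda)|\le288K\lambda\max_I|Q|$. The dual unit ball of this finite-dimensional space is the convex hull of the point evaluations and their negatives. So there is a finitely supported signed measure $\sigma$ on $I$ with

$$\|\sigma\|_1\le288K\lambda,\qquad\int Q\,d\sigma=Q(\lambda)-Q(2\lambda)\quad(\deg Q\le k).$$

Let $g$ be as in Lemma 7. Its Taylor polynomial of degree $k-1$ at $\lambda$ has error at most $3\beta(2(z-\lambda))^k/k!$ at $z\in I$. Also $(2K)^k/k!\le2^{-k}\le1/(Km)$. So the error is at most $3/(KN)$ throughout $I$, and at most $3\lambda/N$ at $2\lambda$. Hence

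$$\Big|\int g\,d\sigma-g(\lambda)+g(2\lambda)\Big|\lesssim\lambda/N.\tag{5}$$

Let $d\nu(z)=2N\,d\sigma(z)/z$, with positive and negative parts $\nu_\pm$. Let $R=\lfloor1/(288K\lambda)\rfloor$, which is at least one because $KN\asymp S$ and $d\ge C_0S$. For $t=0,\dots,R$, define

$$\Lambda_t=2N\delta_1+t\nu_++(R-t)\nu_- .$$

Since $R\|\sigma\|_1\le1$, we have $\int z\,d\Lambda_t\le4N$, and the total mass is at most $2N+2N/\lambda\le4D\le d/4$. So each $\Lambda_t$ is admissible. We claim that for $t<R$,

$$|\Psi(\Lambda_t,2D)-\Psi(\Lambda_{t+1},D)|\lesssim\lambda.\tag{6}$$

First, for $z\in\{\lambda,2\lambda\}$,

$$\exp(\psi_z)-\pi_z=\psi_z^2\int_0^1(1-u)\exp(u\psi_z)\,du,$$

and each $\exp(u\psi_z)$ is a probability measure. Lemma 5(1) gives $\|P^2(\exp(\psi_z)-\pi_z)\|_1\lesssim\lambda^2/N$. By (4), at a cost of $O(D\lambda^2/N)=O(\lambda)$, we may replace the two laws in (6) by $P_{\Lambda'}$ and $P_{\Lambda''}$, where

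$$\Lambda'=\Lambda_t+2D\delta_\lambda,\qquad\Lambda''=\Lambda_{t+1}+D\delta_{2\lambda}.$$

Second, differentiate $\int L^\circ dP_\Lambda$ along the segment from $\Lambda'$ to $\Lambda''$. With $g$ taken from Lemma 7 at the current point, the derivative is

$$\int z\,g(z)\,d(\Lambda''-\Lambda')=2N\Big(\int g\,d\sigma+g(2\lambda)-g(\lambda)\Big).$$

This is $O(\lambda)$ by (5), which proves (6).

Lemma 6 and (6) give

$$c\gamma\le\Psi(\Lambda_{t+1},D)-\Psi(\Lambda_t,D)+C(T+N)/D.$$

Averaging over $t<R$ yields $\gamma\lesssim1/R+(T+N)/D\lesssim(T+KN)/d\asymp(T+S)/d$. ∎

## 6 Discussion

**Allocating samples.** Corollary 1 indicates which sample to enlarge on a large domain. When target data are very scarce, the incentive is linear in the number of model draws and only logarithmic in the number of observations. For $\sqrt n\log n\le m\le n$, it is linear in the number of observations instead.

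**Constants.** We have not optimized the universal constants. In particular, our construction uses the $\log m$ gain only at very large sample sizes. It establishes the order of growth and is not a tuned procedure.

**Future work.** Theorems 1 and 2 also determine the best margin against models at distance at least $1/5$. The best margin at a prescribed distance tending to zero is left open. So are the analogous questions for a variance constraint in place of a range constraint, and for adaptive sampling.

## Broader Impacts

This work is theoretical. It shows that a bounded sample-based score on a large unstructured domain must be nearly indifferent to some badly wrong models. Properness alone should therefore not be read as a guarantee that a well-scoring model is accurate.

# Appendix

## A Results from Probability and Approximation Theory

**Fact A.1.** Let $\xi_1,\dots,\xi_k$ be independent signs whose means are nonnegative and sum to $\mu$. Then $\mathbb E\operatorname{sgn}\sum_i\xi_i\gtrsim\mu/(\mu+\sqrt k)$.

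*Proof.* Generate $\xi_i$ by forcing it to $+1$ with probability $\mathbb E\xi_i$, and otherwise tossing a fair sign. Let $J$ be the number forced and $Z$ the sum of the others. Given $J=j$, the expected sign is $\Pr[-j<Z\le j]\gtrsim j/(j+\sqrt k)$, by the central binomial estimate. Since $\mathbb EJ^2\le\mu^2+\mu$, Cauchy–Schwarz gives $\mathbb E[J/(J+\sqrt k)]\ge\mu/(1+\mu+\sqrt k)$. ∎

**Fact A.2.** Let $Z\sim\mathrm{Bin}(k,t)$ with $k\ge2$. Then

$$\operatorname{Var}\lfloor Z/2\rfloor\le\min\{kt,k^2t^2\}\asymp\mathbb E\lfloor Z/2\rfloor.$$

Moreover, nondecreasing functions of two different multinomial counts have nonpositive covariance.

*Proof.* The upper bounds hold because $\lfloor z/2\rfloor$ is $1$-Lipschitz on the integers, is at most $z$, and has square at most $z(z-1)$. The mean is at least $(kt-1)/2$, and also at least $\Pr[Z\ge2]\gtrsim\min\{1,k^2t^2\}$. Finally, given that one count equals $z$, the other is binomial with $k-z$ trials, so it is stochastically decreasing in $z$. ∎

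**Fact A.3.** For $H\sim p^k$ and arbitrary functions $f_x$, we have $\operatorname{Var}\sum_xf_x(H_x)\le2\sum_x\operatorname{Var}f_x(H_x)$.

*Proof.* Reveal the draws in order. The $i$th martingale increment of $f_x(H_x)$ is $c_x(\mathbf 1[X_i=x]-p_x)$, with $c_x$ determined by the earlier draws. The sum of these increments has conditional variance

$$\tfrac12\sum_{x\ne y}p_xp_y(c_x-c_y)^2\le2\sum_xc_x^2p_x(1-p_x).$$

Take expectations and sum over $i$. ∎

**Fact A.4 (McDiarmid).** Suppose a function $F$ of $k$ independent variables changes by at most $b$ when one variable changes. Then $\Pr[|F-\mathbb EF|\ge t]\le2\exp(-2t^2/(kb^2))$.

**Fact A.5 (A. A. Markov).** On an interval $I$ of length $K$, a real polynomial $Q$ of degree at most $k$ satisfies $\max_I|Q'|\le(2k^2/K)\max_I|Q|$.

## B Omitted Proofs

### B.1 Proofs from Section 3

*Proof of Corollary 4.* Closed-form access lets us simulate any number of draws, so Theorem 1 gives the lower bounds.

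For the upper bounds, average the loss over relabelings. Let $u$ be uniform on $2D\le d$ outcomes arranged in pairs, and let $u'$ be uniform on one random member of each pair. Then $\|u-u'\|_1=1$. Averaged over $u'$, a sample of size $k$ from $u'$ can be coupled with one from $u$ unless two draws fall in the same pair. That event has probability at most $k^2/D$.

If $m=\infty$, the model $u'$ and target $u$ give $\kappa\le n^2/D$. Take $D=\lfloor d/2\rfloor$. If $n=\infty$, the model $u$ and target $u'$ give $\kappa\le\bar L(u,u)-\bar L(u',u')+m^2/D$. Sum this over the powers of two $D\in[m^2,d/2]$. In both cases also $\kappa\le1$. ∎

### B.2 Proofs from Section 4

*Proof of Lemma 2.* Let

$$Q(z)=\sum_{i<K}\binom K{i+1}\frac{(-z)^i}{i!}.$$

This is the sum of the first $K$ Laguerre polynomials, which are orthonormal for $e^{-z}dz$ on $[0,\infty)$. So $\int_0^\infty Q^2e^{-z}dz=K$. Define

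$$f(t)=\frac\ell K\int_0^tQ(\ell u)^2(1-u)^\ell\,du.$$

It is nondecreasing, and $f(1)\le1$ because $(1-u)^\ell\le e^{-\ell u}$. For $0\le z\le1/(2K)$,

$$|Q(z)/K-1|\le\sum_{i\ge1}\frac{(Kz)^i}{i!\,(i+1)!}\le\frac12 .$$

Also $(1-t)^\ell\ge1/2$ for $t\le1/(2\ell K)$. These two estimates give the bound on $f'$.

Write $Q(z)^2/K=\sum_{i\le2K-2}c_iz^i/i!$. Since $\binom{i+j}i\le2^{i+j}$, we have $\sum_i|c_i|\le\big(\sum_i\binom K{i+1}2^i\big)^2\le9^K$. The incomplete beta integral gives

$$f(t)=\sum_ic_i\,\frac{\ell^{\,i+1}\,\ell!}{(\ell+i+1)!}\,\Pr[\mathrm{Bin}(\ell+i+1,t)>i].$$

Each fraction is at most one. Each probability concerns at most $M$ coin tosses, so conditioning on the total of $M$ tosses gives it an unbiased estimator in $[0,1]$. Let $\phi$ be the corresponding combination of these estimators. ∎

*Proof of Lemma 3.* Given a signed draw with outcome $x$ and sign $\varepsilon$, round $\varepsilon u(x)/B$ to $\pm1$ without bias. The result has mean $t=\Delta/(2B)$. Take an odd $k\in[B^2,3B^2]$, and let $Z,Z'$ be independent majorities of $k$ such signs each. Differentiating in $t$ gives

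$$\mathbb EZ=c_k\int_0^t(1-y^2)^{(k-1)/2}dy,\qquad c_k=k\binom{k-1}{(k-1)/2}2^{1-k}\asymp\sqrt k.$$

Thus $A=2BZ/c_k$ is bounded, $\mathbb EA$ lies between $0$ and $\Delta$, and $|\mathbb EA-\Delta|\le|\Delta|^3$. By Fact A.1 and symmetry, $\mathbb E[ZZ']=(\mathbb EZ)^2\gtrsim\min\{1,\Delta^2\}$.

Set $W_u=A+C'ZZ'$ for a large universal $C'$. Its mean is at least $\Delta$ for $\Delta\le2$, at least $2$ for $\Delta>2$, and zero for $\Delta=0$. ∎

### B.3 Proofs from Section 5

*Proof of Lemma 5.* Under $P$, the numbers $Z_{ij}$ of outcomes with counts $(i,j)\ne(0,0)$ are independent Poisson variables. Their means are $\mu_{ij}=Ne^{-1}\alpha^i\beta^j/(i!\,j!)$.

Let $\xi$ be a signed measure of total mass zero on fingerprints with at most one outcome, with mass $\xi_{ij}$ at $\{(i,j)\}$. Then $P\xi$ has density $\sum\xi_{ij}(Z_{ij}/\mu_{ij}-1)$ with respect to $P$. By Cauchy–Schwarz,

$$\|P\xi\|_1^2\le\sum_{(i,j)\ne(0,0)}\xi_{ij}^2/\mu_{ij}.\tag{7}$$

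For $\xi=\psi_{s,t}$, the right side is at most $(e/N)(e^{\alpha s^2+\beta t^2}-1)\lesssim\lambda^2/N$. This proves part 1.

For part 2, take $\xi=\psi_{\lambda,2\lambda}+\psi_{\lambda,0}-2\psi_\lambda$. Then

$$\xi_{ij}=e^{-\alpha\lambda}\frac{(\alpha\lambda)^i}{i!}\frac{\beta^j}{j!}\,c_j,\qquad c_j=e^{-2\beta\lambda}(2\lambda)^j+\mathbf 1[j=0]-2e^{-\beta\lambda}\lambda^j.$$

We have $|c_0|\le\beta^2\lambda^2$, $|c_1|\le2\beta\lambda^2$, and $|c_j|\le(2\lambda)^j$ for $j\ge2$. So (7) gives

$$\|P\xi\|_1^2\lesssim\frac1N\sum_j\frac{\beta^jc_j^2}{j!}\lesssim\frac{\beta^2\lambda^4}N.$$

Finally,

$$\pi_{\lambda,2\lambda}\pi_{\lambda,0}-\pi_\lambda^2=\xi+\psi_{\lambda,2\lambda}\psi_{\lambda,0}-\psi_\lambda^2 .$$

Multiply by $P^2$, and apply part 1 to each factor in the two products. The total norm is $O(\beta\lambda^2/\sqrt N+\lambda^2/N)$, as claimed. ∎
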